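# Factored Monitoring Is Nearly Optimal on Every Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic process with many interacting parts has a belief state too large to write down. The usual remedy, due to Boyen and Koller, is to cut the process into small clusters and keep one belief for each. We ask whether the structure of a dynamic Bayesian network can be put to substantially better use, and show that in the worst case over its parameters it cannot. For every bounded-degree structure, every budget above a quasi-polynomial floor, and every small rate of direct observation, we determine the least error that any monitoring algorithm can guarantee. Up to polylogarithmic factors in the error and in the logarithm of the budget, it is the cost of the cheapest cut into clusters that fit the budget. The lower bound assumes that some family of low-density parity-check codes is exponentially hard to decode. It holds even when every subprocess mixes at a constant rate and the whole process forgets its state in two steps. We deduce that strongly sublinear separators characterize the structures that can be monitored efficiently, and we prove a corresponding result for prediction under weak interactions.

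## 1 Introduction

To monitor a stochastic system is to track its *belief state*, the distribution of its hidden state given the evidence so far. A dynamic Bayesian network (DBN) describes a system with many parts compactly, but its belief state soon couples all of those parts. Boyen and Koller [3] proposed to partition the parts into clusters and to discard, at every step, the dependence between clusters. They showed that noise in the dynamics keeps the resulting error bounded. They left open what richer belief representations can gain, and how much the evidence helps.

For exact inference in static networks, we know how far structure can take us. Small treewidth makes inference easy and, under complexity assumptions, essentially nothing else does [4, 14]. Treewidth is of little use for monitoring, since even a chain of subprocesses unrolls into a grid. One might therefore hope that overlapping clusters, mixtures, particles or learned summaries would do far better than a partition on suitable structures.

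We show that they do not, in the worst case. Consider $L$ subprocesses on a graph $G$. In addition to its ordinary sensors, each subprocess is inspected directly at a rate $\kappa$, which may be tiny or zero. Suppose that we can afford computations exponential in $K$. Charge a partition $1/\kappa$ for each edge that it cuts, and $1$ for each subprocess left in a cluster larger than $K$. Let $\Phi$ be the least possible charge. A factored monitor achieves total error about $\Phi$, whatever the dynamics. Our main result is the converse: on every bounded-degree graph there is a process on which *every* algorithm with that budget has error about $\Phi$. The converse rests on a decoding assumption stated in Section 2.

The mixing rate does not appear in $\Phi$. Without inspections, a small constant amount of noise makes no connected structure tractable, not even a path. With inspections, the dividing line is the existence of strongly sublinear separators.

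The difficulty is that a hard process must fit an arbitrary directed graph while being constantly erased by noise and exposed by inspections. Our processes remember nothing for more than one step. They draw fresh hidden bits and announce local parities, so that all long-range dependence is created by conditioning. Section 3 makes such dependence survive both erasure and exposure. Section 4 uses it to plant a decoding problem in any well-connected graph. Section 5 shows that a graph is expensive to cut only if it contains enough well-connected pieces.

## 2 Basic framework

**Definition 1** A *structure* is a directed graph $G$ on the nodes $1,\dots,L$, each meeting at most $\Delta$ edges. A *process on $G$* has one subprocess per node, whose state $S_l^{(t)}$ takes at most $m$ values. The initial state is known. Given the past, the states $S_l^{(t)}$ are drawn independently from transition models $\mathcal T_l$ that depend only on the previous states of $l$ and its parents. Each subprocess then independently emits a *response* $R_l^{(t)}$, whose law depends only on $S_l^{(t)}$. The models may vary with $t$. □

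We ignore directions when speaking of cuts, paths and connectivity. As in [3], the *mixing rate* of a subprocess is the least overlap $\sum_s\min(p[s],p'[s])$ between two rows $p,p'$ of its transition model.

An edge $e=(u,l)$ has *strength* $w_e$ if changing the state of $u$ alone changes $\mathcal T_l$ by at most $w_e$ in total variation. Theorem 6, Lemma 7 and Section 5.3 allow general strengths. Elsewhere all strengths are $1$, which is no restriction on the process.

Slice $t$ occupies the real interval $[t,t+1)$, and its responses arrive at the start. Each subprocess is also *inspected* at the times of an independent Poisson process of rate $\kappa\ge0$. An inspection reveals its current state. We write $\sigma_l^{(\tau)}$ for the exact belief about subprocess $l$ at real time $\tau$, $D$ for relative entropy, and $H$ for entropy.

To cover as many belief representations as possible, we ask only that a monitor be able to sample from its beliefs.

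**Definition 2** A *monitor of cost $N$* consists of Boolean circuits of size at most $N$. One circuit per slice updates the monitor's memory from the evidence of that slice. For each $l$ and $\tau$, another circuit reads the memory, the current slice's evidence so far, and fresh random bits, and outputs a state of subprocess $l$. The law of this output is the belief $\tilde\sigma_l^{(\tau)}$. The circuits may depend on the process, on the time, and on the times and places of past inspections. The *error* of the monitor is

$$\limsup_{T\to\infty}\frac1T\int_0^T\sum_{l=1}^L E\,D\big[\sigma_l^{(\tau)}\,\|\,\tilde\sigma_l^{(\tau)}\big]\,d\tau.\qquad\square$$

Our lower bounds hold at specified slices for every monitor, so they also cover randomized updates, by fixing the coins.

**Definition 3** The *partition cost* of $G$ is

$$\Phi_K(G,\kappa)=\min\Big\{\frac{\text{total strength of the cut edges}}{\kappa}+\text{number of nodes in parts larger than }K\Big\},$$

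where the minimum is over all partitions of the nodes, and $0/0=0$. □

We now state the assumption. Arithmetic on bits is modulo 2.

**Decoding hypothesis** *There are constants $k$, $0<\eta<1/2$ and $0<\beta<1$, and for every large $n$ a binary matrix $A$ with $n$ columns and at most $k$ ones in each row and column, with the following properties. If $z$ has independent Bernoulli$(\eta)$ coordinates, then:*

1. *with probability $1-o(1)$, $z$ is the unique lightest vector with syndrome $Az$;*
2. *no circuit of size $2^{4\beta n}$ computes $z$ from $Az$ with probability at least $1/3$.*

The natural candidates are Gallager's random regular codes of fixed rate and large constant degree, which correct a constant fraction of errors given unlimited time [9]. Ghazi and Lee [10] show that linearly many rounds of the Sherali–Adams hierarchy correct only an $O(1/k)$ fraction on these codes. They prove the same for the Lasserre hierarchy for infinitely many degrees.

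Throughout, constants may depend on $\Delta$ and on the hypothesis, and $L$ is sufficiently large.

## 3 Simple parity networks

Suppose that every edge of a path carries a hidden uniform bit, and every inner vertex announces the sum of its two bits. An observer learns the sum of the two end bits, but neither bit alone. The evidence has tied the ends together, although nothing has traveled between them. The tie is fragile: one missing announcement breaks it, and one revealed bit gives both ends away. We need a version that survives both kinds of fault. Forney's normal graphs [8] make the two kinds dual to each other.

**Definition 4** A *network* is a graph whose edges carry vectors of bits. It may have dangling one-bit edges, called *terminals*. For an assignment $y$ to the edges, let $y_v$ collect the bits at vertex $v$. Each vertex has a matrix $M_v$, with no more rows than columns, and $M_vy_v$ is its *syndrome*.

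An assignment is a *solution* if every $y_v$ is in the kernel of $M_v$. It is a *cosolution* if every $y_v$ is in the row space of $M_v$. It *avoids* $v$ if $y_v=0$. The *dual* network exchanges the kernel and the row space at every vertex, and hence exchanges solutions and cosolutions. □

Solutions describe what the syndromes conceal, and cosolutions describe what they determine.

**Fact 1** *Adding a solution to an assignment changes no syndrome. If $y$ is a cosolution and $y'$ is any assignment, then $\sum_{e\text{ terminal}}y_ey'_e$ is a linear function, depending only on $y$, of the syndromes of $y'$ at the vertices that $y$ does not avoid.*

Indeed, write $y_v=M_v^\top\lambda_v$, with $\lambda_v=0$ when $y_v=0$. Then $\sum_v\lambda_v\cdot M_vy'_v=\sum_vy_v\cdot y'_v$, and every internal edge is counted twice.

The next construction protects solutions against isolated faults. We call the vertices of a grid *cells*.

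**Lemma 2** *Every network on a rectangular grid has a refinement, in which each cell becomes a $5\times5$ block and each terminal moves to the corner $(0,0)$ of its block. The largest number of bits at a cell grows by a factor of at most 20. For every set $F$ of new cells:*

*(a) Suppose a solution avoids every cell whose block contains two or more cells of $F$, and is zero on every terminal whose block meets $F$. Then it lifts to a solution avoiding $F$.*

*(b) Suppose a cosolution avoids every cell whose block meets $F$. Then it lifts to a cosolution avoiding $F$.*

*Both lifts preserve the terminal values, and avoid the whole block of each cell that was avoided.*

**Proof** Within a block, *hub* $a\in\{0,\dots,4\}$ is the cell $(a,a)$, and *lane* $a$ is the union of row $a$ and column $a$.

Replace each internal edge $e$ by five straight channels. Channel $a$ joins the hubs $a$ of the two blocks and carries a vector $y_e^a$ of the original length. A terminal is attached to hub $0$ only, and counts as zero at the other hubs. Within the block of $v$, join hubs $a<b$ by a channel along row $a$ and column $b$, carrying a vector $g^{ab}=g^{ba}$. Hub $a$ imposes

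$$M_vy_v^a=\sum_{b\ne a}g^{ab}.$$

Every other cell requires that each channel through it have equal values on entering and leaving. This constraint is its own dual. At most ten channels pass through a cell, which gives the factor 20.

(a) Call a lane *clean* if it misses $F$. If $y_e\ne0$ on an internal edge, each of its two blocks contains at most one cell of $F$. A cell lies in at most two lanes, so some index $a$ is clean in both blocks. Put $y_e$ on channel $a$ and zero on the other four. Nonzero terminals use lane $0$, which is clean by assumption.

In a block with $y_v\ne0$, choose a clean lane $c$. Set $g^{ac}=M_vy_v^a$ for $a\ne c$, and set the remaining $g$ to zero. The constraints at the hubs $a\ne c$ hold by definition. The constraint at $c$ holds because $\sum_aM_vy_v^a=M_vy_v=0$. All other blocks are left at zero, and all nonzero channels lie in clean lanes.

(b) Write $y_v=M_v^\top\lambda_v$, with $\lambda_v=0$ when $y_v=0$. Put $y_e$ on every channel replacing $e$, and put $g^{ab}=\lambda_v$ throughout the block of $v$. The values at each hub are the combination of its constraint rows with coefficients $\lambda_v$. The block is zero whenever $y_v=0$. ∎

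By refining the network and then its dual, we protect solutions and cosolutions together. Iterating gives a concatenated code in the manner of [1, 18].

**Definition 5** Let $W=25^r$, and let $F$ be a set of cells in the grid $\{0,\dots,\ell W-1\}\times\{0,\dots,W-1\}$. A *level-$j$ block* is an aligned square of side $25^j$. A level-0 block is *bad* if it is in $F$. A higher block is bad if at least two of its 625 sub-blocks are bad. The set $F$ is *sparse* if no level-$r$ block is bad. A terminal is *safe* if none of the blocks of levels $1,\dots,r$ containing it has a bad sub-block. □

**Theorem 3** *Attach terminals to cells of the form $(aW,0)$, at most $k+1$ to a cell. There is a network on the grid with these terminals, called a **bus**, with at most $(k+3)W^2$ bits at each cell, such that for every sparse $F$:*

*(a) If all terminals are safe, some solution avoids $F$ and equals 1 on every terminal.*

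*(b) For any two safe terminals, some cosolution avoids $F$, equals 1 on these two, and equals 0 on the other terminals. It is confined to the level-$r$ blocks of the two terminals and those between them.*

*Moreover, suppose $F$ is random and $P[X\subseteq F]\le p^{|X|}$ for all sets $X$, where $p\le10^{-6}$. Then $F$ fails to be sparse with probability at most $\ell\,2^{-2^r}$, and a given terminal is unsafe with probability at most $1250p$.*

**Proof** For $r=0$, the grid is a path and a sparse set is empty. Give each edge one bit, and let each cell require that all its bits be equal. The all-ones assignment proves (a). The indicator of the path between two terminals has even weight at every cell, and proves (b).

For $r\ge1$, take the bus for $r-1$, and refine, dualize, refine and dualize. The number of bits at a cell grows by a factor of at most $400\le25^2$.

The bad level-1 blocks form a sparse set of old cells, for which safe terminals remain safe. Take the solution or cosolution given by induction. It avoids every old cell whose $25\times25$ block holds two or more cells of $F$, and its nonzero terminals lie in blocks that miss $F$.

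Let $F_1$ and $F_2$ be the sets of intermediate cells whose $5\times5$ blocks hold at least one and at least two cells of $F$, respectively. A solution lifts by Lemma 2(a) to one avoiding $F_1$. It then lifts by Lemma 2(b), applied to the dual, to one avoiding $F$. A cosolution lifts by Lemma 2(b) to one avoiding $F_2$. It then lifts by Lemma 2(a), applied to the dual, to one avoiding $F$. Terminal values and confinement are preserved.

Finally, blocks of the same level are disjoint. By a union bound, the bad level-$j$ blocks therefore satisfy the assumed inequality with parameter $p_j=\binom{625}{2}p_{j-1}^2$, where $p_0=p$. Hence $p_j\le p\,2^{1-2^j}$. The two failure probabilities are at most $\ell p_r$ and $625\sum_jp_j$. ∎

## 4 Compound processes

We now join buses into a network that ties hidden bits to a syndrome $Az$, and lay it out in the unrolled DBN. How often this can be repeated depends on the *expansion* of the set $P$ of nodes that we use:

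$$\phi(P)=\min_{X\subset P,\ 0<|X|\le|P|/2}\frac{\text{total strength of the edges between }X\text{ and }P\setminus X}{|X|}.$$

We use the uniform multicommodity flow theorem in the following form.

**Fact 4** (Leighton and Rao [13]) *Consider an undirected graph with $n$ nodes, edge capacities $w_e$ and expansion $\phi>0$. One can choose a random simple path between each pair of nodes so that the expected number of paths through each edge $e$ is $O(w_e\,n\ln n/\phi)$.*

Fix $r=\lceil\log_2(10\log_2L)\rceil$ and $W=25^r$, so that $\ln L\le W=O((\ln L)^{4.65})$. Call a process *$\gamma$-forgetful* if every subprocess has mixing rate at least $\gamma$, and $S^{(t)}$ is independent of $(S^{(0)},\dots,S^{(t-2)})$ for every $t$.

**Theorem 5** *Under the decoding hypothesis there is a constant $\gamma_0>0$ with the following property. Let $\gamma,\kappa\in[0,\gamma_0]$, and let $P$ have $n\ge\ln^5L$ nodes and expansion $\phi>0$. There is a periodic $\gamma$-forgetful process on $P$, with $O(W^3)$ bits per subprocess, and a periodic set of **critical** slices of density $\Omega(\min\{1,\phi/\kappa\}/W^3)$, such that every monitor of cost $2^{\beta n}$ satisfies*

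$$\sum_{l\in P}E\,D\big[\sigma_l^{(\tau)}\,\|\,\tilde\sigma_l^{(\tau)}\big]\ge\frac{\beta n}{8}$$

*throughout each critical slice. This holds whatever independent process runs outside $P$.*

**Proof** Take the matrix $A$ with $n$ columns and delete its zero rows. Identify its columns, the *variables*, with the nodes of $P$. Its rows, at most $kn$ in number, are the *checks*. Put

$$\theta=\frac\beta{12},\qquad\alpha=\frac{\beta\theta}{24},\qquad J=\Big\lceil\frac1\phi\Big\rceil,\qquad h=\min\Big\{J,\Big\lceil\frac{\alpha}{\kappa W^2}\Big\rceil\Big\}.$$

Since $2/n\le\phi\le\Delta$, we have $J\le n$ and $J=O(1/\phi)$. Starting at time 1, divide time into periods, each with slices numbered $0,\dots,2JW$. *Round* $a$ consists of the $W$ slices ending at slice $aW$. A *point* is a pair consisting of a node and a slice.

*The layout.* Walk once around a spanning tree of $P$. This closed walk visits each node at most $\Delta$ times. The *trail* of node $i$ consists of $W$ cyclically consecutive positions of the walk, starting at the first visit to $i$. A node occurs at most $\Delta$ times on one trail, and at most $\Delta W$ times on all trails together.

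Independently for each check $j$, choose a uniform round $a_j\in\{1,\dots,J\}$ and a uniform meeting node $o_j\in P$. For each variable $i$ of the check, draw a path from $i$ to $o_j$ as in Fact 4.

Extend each path to a walk. First go out along the trail of $i$ and back, pausing once if needed. Use fewer than $W$ steps, chosen so that the path then reaches $o_j$ after a multiple of $W$ steps in all. Finish along the trail of $o_j$. The walk has a multiple of $W$ positions and visits each node at most $3\Delta+2$ times.

The network has three kinds of components.

- Each variable $i$ has a *temporal bus* with $\ell=J+h$. Its cell $(\xi,\zeta)$ is placed at position $\zeta$ of the trail of $i$, in slice $\ell W-\xi$. Thus its level-$r$ blocks are the rounds, and its terminals lie at node $i$ in the *last* slice of a round. It has a *source* terminal in round 1, a terminal in round $a_j$ for each check $j$ containing $i$, and a *tap* terminal in each of the rounds $J+1,\dots,J+h$.
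- Each variable $i$ of a check $j$ has a *spatial bus*. Its cell $(\xi,\zeta)$ is placed at position $\xi$ of the walk, in slice $a_jW-\zeta$. It has two terminals. The one at $i$ is merged into a single edge with the corresponding terminal of the temporal bus.
- Each check $j$ has a vertex at the point $(o_j,a_jW)$. It receives the other terminals of its spatial buses, and its syndrome is their sum.

Only the sources and taps remain dangling. The critical slices are those containing taps. Their density is $h/(2JW+1)$, which is as claimed.

Fix a node and a round. The expected number of checks in that round whose paths touch the node is $O(1+\ln n/(\phi J))=O(\ln L)$, by Fact 4. The trails add $O(W)$. Checks are independent, so a Chernoff bound and a union bound over at most $L^2$ pairs give a layout in which all these counts are $O(W)$. Fix it. Each point then holds $O(W)$ vertices, and so $O(W^3)$ bits.

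*The process.* In each period every edge receives a fresh independent value. Source $i$ receives a Bernoulli$(\eta)$ bit $z_i$, and all other values are uniform. They are drawn and stored as follows.

- An edge between $(u,t)$ and $(l,t)$, where $u$ is a parent of $l$, is drawn by $u$ in slice $t-1$. If both directions are available, choose one.
- An edge between $(l,t-1)$ and $(l,t)$ is drawn by $l$ in slice $t-1$.
- An edge that lies within the point $(l,t)$, or dangles from it, is drawn by $l$ in slice $t$.

The state of $l$ in slice $t$ consists of the values it draws then and the syndromes of the vertices at $(l,t)$. Its response consists of those syndromes. Independently with probability $\theta$, the response at a source also includes $z_i$ as a *hint*.

Finally, each state is independently *reset* with probability $\gamma$. Both the state and the response are then replaced by a symbol $\bot$. A syndrome that needs a value from a reset state is left blank.

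Each state depends only on fresh randomness and on the previous states of the node and its parents, so this is a process on $P$. Every row of every transition model gives mass $\gamma$ to $\bot$. Also, $S^{(t)}$ is a function of the randomness of slices $t-1$ and $t$. Hence the process is $\gamma$-forgetful.

*Faults.* Fix a period. In each bus, put a cell at $(l,t)$ into $F_{\rm res}$ if $l$ is reset in slice $t$, or if $l$ or a parent is reset in slice $t-1$. All other syndromes of the bus are announced. Put the cell into $F_{\rm ins}$ if $l$ is inspected in slice $t$ or $t-1$. Every edge of the bus revealed by an inspection meets $F_{\rm ins}$.

Each cell is affected by at most $\Delta+2$ independent events of either kind. Each event affects at most $\nu=(\Delta+2)(3\Delta+2)$ cells of a bus. If $X$ is contained in one of the fault sets, choosing a responsible event for each cell gives at least $|X|/\nu$ distinct events. Thus both sets satisfy the condition of Theorem 3 with $p=(\Delta+2)\gamma_0^{1/\nu}$, which we can make arbitrarily small. Each fails to be sparse with probability $O(L^{-9})$.

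Call a variable *exposed* if it is hinted, or if in one of its buses $F_{\rm ins}$ is not sparse or some terminal is unsafe. A tap can be unsafe only if its level-$r$ block meets $F_{\rm ins}$, which has probability at most $2\kappa W^2$. The last $h-1$ taps therefore contribute at most $2\alpha$. There are at most $3k+2$ other terminals. For small $\gamma_0$, a variable is thus exposed with probability at most $\theta+3\alpha\le2\theta$.

Call a tap *lost* unless $F_{\rm res}$ is sparse in its bus and both the tap and the source are safe. Call a check *lost* unless, for each of its variables, $F_{\rm res}$ is sparse in the two buses leading from the source to the check, and the four terminals on the way are safe. For small $\gamma_0$, a tap is lost with probability at most $\alpha$, and a check with probability at most $\alpha/k$.

Fix a time $\tau$ in a critical slice. Let $x_i$ be the tap bit in the state of node $i$, or $0$ if that state is $\bot$. The *schedule* is the pattern of all resets, inspections and hints. It is independent of the edge values. For a fixed schedule with exposed set $I$, we have two properties.

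**(i)** If check $j$ is not lost, then $(Az)_j$ is a known linear function of the responses up to $\tau$. If the current tap of $i$ is not lost, the same is true of $x_i+z_i$.

For a tap, apply Theorem 3(b) and Fact 1. For a check, join the cosolutions from each of its sources to the check vertex. The all-ones vector is in the row space there, and that vertex's syndrome is announced because it shares its point with a safe terminal. Confinement ensures that no later slice is used.

**(ii)** The law of the evidence given $z$ depends only on $Az$ and $z_I$.

Indeed, suppose $Ac=0$ and $c_I=0$. For each $i$ with $c_i=1$, take the solutions of Theorem 3(a) on all its buses, avoiding $F_{\rm ins}$. Put zero elsewhere. This is a solution of the whole network, since $Ac=0$. Adding it to the edge values turns $z$ into $z+c$ and keeps the other values uniform. It changes no syndrome, hint or inspected value.

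*The exact beliefs have little entropy.* Past resets and inspections are visible in the evidence, and future ones are independent of everything so far. We may therefore hold all of them fixed when computing entropies.

Let $Y$ list the values of the checks that are not lost. The first part of the hypothesis and Fano's inequality give $H(z\mid Az)=o(n)$. Hence $H(z\mid Y)$ is on average at most $\alpha n+o(n)$.

Let $U$ be the set of variables whose source is not reset, and let $Q\subseteq U$ be the hinted ones. Each member of $U$ is in $Q$ independently with probability $\theta$. Writing $Q_i=\{i'\in Q:i'<i\}$, the chain rule and (i) give

$$H(z\mid Y)\ge H(z_Q\mid Y,Q)=\theta\sum_{i\in U}H(z_i\mid Y,Q_i,z_{Q_i})\ge\theta\sum_{i\in U}H(z_i\mid\text{evidence}).$$

If the tap of $i$ is not lost, then $i\in U$ and the evidence determines $x_i+z_i$. Averaging, we obtain

$$\sum_{i\in P}H(x_i\mid\text{evidence})\le\alpha n+\frac{\alpha n+o(n)}\theta\le\frac{3\alpha n}{\theta}=\frac{\beta n}8.\tag{1}$$

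*The monitor cannot match them.* Let $q$ be the product of the monitor's beliefs about the bits $x_i$. Call a schedule *good* if the exposed variables and the lost taps of the current slice number at most $12\theta n=\beta n$ in total. By Markov's inequality, a schedule is good with probability at least $3/4$. We claim that for every good schedule,

$$P\big[q[x]\ge2^{-\beta n}\ \big|\ \text{schedule}\big]<\tfrac12.\tag{2}$$

Suppose not. Fix the schedule. Fix also all randomness other than this period's edge values, keeping the probability at least $1/2$. This determines the monitor's memory at the start of the period, and all evidence from outside $P$. Given $Az$, do the following for every possible value of $z_I$.

1. Find by linear algebra a vector $z'$ with that value on $I$ and with $Az'=Az$. Skip this value if there is none.
2. Simulate the period up to $\tau$ with sources $z'$, and run the monitor.
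3. Draw $\lceil n2^{\beta n}\rceil$ samples from $q$.
4. Turn each sample into candidates for $z$, by adding the offsets from (i) and trying all values at the lost taps.

Output a lightest candidate with syndrome $Az$.

For the correct value of $z_I$, property (ii) shows that $z$ and the simulated evidence have their true joint law. So with probability at least $1/2$, each sample has a chance of at least $2^{-\beta n}$ of producing $z$ as a candidate. The procedure therefore outputs $z$ with probability at least $\frac12(1-e^{-n})-o(1)>\frac13$.

After fixing its coins, the procedure is a circuit of size $2^{3\beta n}L^{O(1)}$. The three exponential factors come from the enumerations, the number of samples, and the monitor. Since $n\ge\ln^5L$, the size is at most $2^{4\beta n}$. This contradicts the hypothesis and proves (2).

It follows that

$$E\big[-\ln q[x]\big]\ge\tfrac34\cdot\tfrac12\cdot\beta n\ln2\ge\frac{\beta n}4.\tag{3}$$

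Passing from a state to its tap bit cannot increase relative entropy. The sum in the theorem is thus at least the left side of (3) minus the left side of (1), which is at least $\beta n/8$. ∎

The proof of (3) uses only that $q$ can be sampled. So if a monitor of this cost can sample from a joint belief state, the same bound holds at critical slices for the relative entropy between entire belief states, the measure used in [3].

## 5 Optimal monitoring

We first show what a partition achieves, and then that Theorem 5 matches it on every graph.

### 5.1 Factored monitoring

Fix a partition. The *factored monitor* keeps one belief for each cluster of at most $K$ nodes, and the uniform distribution on larger clusters. At each slice it propagates their product, projects onto the small clusters, and conditions each cluster on its own evidence.

This is the scheme of [3] with two changes. We project before conditioning, as in [15], so that a slice takes $L\,m^{O(K)}$ arithmetic operations. We also soften the dynamics at the boundaries. Let $b_l$ be the total strength of the cut edges entering $l$, capped at 1. The monitor uses

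$$\mathcal T_l'=(1-b_l/2)\,\mathcal T_l+(b_l/2)\,\mathrm{unif}.$$

The idea of the analysis, adapted from [6, 7], is that a cluster loses information only through its boundary, while inspections recover it throughout the interior.

**Theorem 6** *For every process on $G$, the factored monitor with a partition attaining $\Phi_K(G,\kappa)$ has error at most $2\,\Phi_K(G,\kappa)\ln4m$.*

**Proof** Suppose distributions $p,p'$ on at most $m$ states are within total variation $b\le1$. They share a common component of mass $1-b$. Comparing that component with itself, and the rest of $p$ with the uniform term, the log-sum inequality gives

$$D\big[p\,\|\,(1-\tfrac b2)p'+\tfrac b2\,\mathrm{unif}\big]\le(1-b)\ln\frac1{1-b/2}+b\ln2m\le b\ln4m.\tag{4}$$

Fix a small cluster $C$, and let $w_{\rm in}$ and $w_{\rm out}$ be the total strengths of the edges entering and leaving it. Let $\pi$ be the belief about $S_C$ of an observer who has seen all the evidence and all states outside $C$ so far. We follow $\Psi=E\,D[\pi\|\tilde\sigma_C]$, which starts at zero.

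1. *Propagation.* The observer uses the true states of the outside parents. The monitor uses a mixture of softened models over their possible states. By the chain rule, convexity and (4), $\Psi$ grows by at most $w_{\rm in}\ln4m$.
2. *The observer sees the new outside states.* Now $\Psi$ grows by their mutual information with $S_C^{(t)}$, given the observer's past. This is at most their mutual information with $S_C^{(t-1)}$. That in turn is at most the largest relative entropy from their transition law to a reference law that does not depend on $S_C^{(t-1)}$. Freeze $S_C^{(t-1)}$ arbitrarily and soften each factor as in (4). The resulting bound is $w_{\rm out}\ln4m$.
3. *Responses.* Conditioning both beliefs on the responses of $C$ does not increase $\Psi$. Evidence from outside $C$ changes neither belief.
4. *Inspections.* By the chain rule, inspecting $l\in C$ lowers the divergence by $D[\pi_l\|\tilde\sigma_l]$ on average. Within a slice, $\Psi$ therefore decreases at rate $\kappa\sum_{l\in C}E\,D[\pi_l\|\tilde\sigma_l]$.

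Since $\Psi\ge0$,

$$\kappa\int_0^T\sum_{l\in C}E\,D[\pi_l\|\tilde\sigma_l]\,d\tau\le T\,(w_{\rm in}+w_{\rm out})\ln4m.$$

The exact belief $\sigma_l$ is the conditional expectation of $\pi_l$ given the evidence. By convexity, the bound also holds with $\sigma_l$ in place of $\pi_l$. If $\kappa=0$, the partition cuts no edges and $\Psi$ stays zero.

Summing over small clusters counts each cut edge at most twice. Each node in a large cluster contributes at most $\ln m$. ∎

For $\kappa>0$, finite precision suffices. After propagating, and again after conditioning on responses, round a cluster's probabilities up to positive multiples of $\delta m^{-K}$ and renormalize. No probability falls by more than a factor $1+O(\delta)$, so $\Psi$ grows by only $O(\delta)$ more per slice. This needs $O(K\ln m+\ln(1/\delta))$ bits per number.

### 5.2 Optimality on every structure

A graph can be expensive to partition only if it contains large pieces of the kind that Theorem 5 needs.

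**Lemma 7** *For every $\kappa\ge0$, there are disjoint sets $P_1,P_2,\dots$, each with more than $K$ nodes and with positive expansion, such that*

$$\sum_i|P_i|\min\{1,\phi(P_i)/\kappa\}\ \ge\ \frac{\Phi_K(G,\kappa)}{1+\ln L}.$$

**Proof** For a set $P$, let $f(P)$ be the largest value of the left side over such families inside $P$. Let $\Phi(P)$ be the partition cost of the induced graph. We show by induction that $\Phi(P)\le(1+\ln|P|)f(P)$.

If $|P|\le K$, then $\Phi(P)=0$. If $|P|>K$ and $\phi(P)>\kappa$, then $\Phi(P)\le|P|\le f(P)$.

Otherwise, cut off a set $X$ attaining $\phi(P)$. This costs $|X|\phi(P)/\kappa\le f(P)|X|/|P|$. Both sides have at most $|P|-|X|$ nodes, and $f(X)+f(P\setminus X)\le f(P)$. Hence

$$\Phi(P)\le f(P)\Big(\frac{|X|}{|P|}+1+\ln(|P|-|X|)\Big)\le f(P)\,(1+\ln|P|).\qquad∎$$

We can now prove our main result.

**Theorem 8** *Assume the decoding hypothesis. Let $K\ge\ln^5L$ and $\gamma,\kappa\in[0,\gamma_0]$. On every structure $G$ there is a $\gamma$-forgetful process, with $\ln m\le\ln^{14}L$, on which every monitor of cost $2^{\beta K}$ has error at least*

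$$\frac{\Phi_K(G,\kappa)}{\ln^{15}L}.$$

**Proof** Run the process of Theorem 5 independently on each set from Lemma 7, and give every other node a single state. Each $P_i$ contributes $\Omega(|P_i|\min\{1,\phi(P_i)/\kappa\}/W^3)$ to the error. The total is $\Omega(\Phi_K(G,\kappa)/(W^3\ln L))$. Finally, $W^3=O((\ln L)^{13.95})$. ∎

For all processes with this many states, Theorem 6 gives error $\Phi_K\cdot\operatorname{polylog}L$ using $2^{K\operatorname{polylog}L}$ operations per slice. So the partition cost describes the tradeoff between computation and accuracy, up to these factors. Here are three cases, with $K\le L/2$.

| Structure | $\Phi_K(G,\kappa)$ |
|---|---|
| Any connected graph, $\kappa=0$ | $L$ |
| $d$-dimensional cubic grid | $\Theta(L\min\{1,K^{-1/d}/\kappa\})$ |
| Constant-degree expander | $\Theta(L)$ |

We can also say exactly which classes of structures are tractable. Fix $0<\kappa\le\gamma_0$. Call a class *monitorable* if there is a constant $c\ge1$ such that, for every process on one of its structures and every $\epsilon\in(0,1)$, some monitor of cost $L^c\exp\big(c\,(\epsilon^{-1}\ln4m)^c\big)$ has error at most $\epsilon L$.

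A class has *strongly sublinear separators* if, for some $\delta>0$, deleting $O(L^{1-\delta})$ edges from any member with $L\ge2$ nodes can leave all components with at most $2L/3$ nodes.

**Corollary 9** *Under the decoding hypothesis, a class of bounded-degree structures closed under taking subgraphs is monitorable if and only if it has strongly sublinear separators. This remains true if only $\gamma_0$-forgetful processes are admitted.*

**Proof** Given separators, apply them recursively until all parts have at most $K$ nodes. Charge each node $O(|P|^{-\delta})$ whenever its part $P$ is split. The sizes decrease geometrically, so $O(LK^{-\delta})$ edges are cut in all. Apply Theorem 6 with $K=O\big((\ln4m/(\kappa\epsilon))^{1/\delta}\big)$.

Conversely, suppose the class is monitorable. Apply Theorem 8 with $\gamma=\gamma_0$ and $K=\lfloor2L/3\rfloor$, and take $\epsilon=L^{-1/(2c)}$. For large $L$ the promised monitor has cost $\exp(\sqrt L\operatorname{polylog}L)\le2^{\beta K}$. Hence

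$$\Phi_K(G,\kappa)\le L^{1-1/(2c)}\ln^{15}L<K.$$

An optimal partition therefore has no part larger than $K$, and it cuts $O(L^{1-1/(3c)})$ edges. ∎

### 5.3 Weak interactions

Boyen and Koller recommend cutting where interactions are weak. For the task of predicting the responses, this advice is nearly optimal, and no inspections are needed.

Let $\kappa=0$, and let the strengths lie in $[1/L,1]$. Write $\mathrm{cut}_K(G)$ for the least total strength cut by a partition into parts of at most $K$ nodes. The responses of a slice now arrive in the order $1,\dots,L$. The monitor forecasts each one just before it arrives, again by a sampling circuit. Its *regret* is the long-run average, per slice, of the summed expected relative entropies from the exact forecasts to its own.

**Theorem 10** *On every process with the given strengths, the factored monitor with a partition attaining $\mathrm{cut}_K(G)$ has regret at most $\mathrm{cut}_K(G)\ln4m$. Under the decoding hypothesis, if $K\ge\ln^5L$, there is a process with these strengths and $\ln m=O(\ln^2L)$ on which every monitor of cost $2^{\beta K}$ has regret $\Omega(\mathrm{cut}_K(G)/\ln^2L)$.*

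**Proof** Apply the propagation step in the proof of Theorem 6 to all clusters at once. The expected relative entropy between the entire exact and factored belief states grows by at most $\mathrm{cut}_K(G)\ln4m$ per transition. By the chain rule, each response lowers it by the corresponding term of the regret. This proves the upper bound.

For the lower bound, note that $\Phi_K(G,\Delta)\ge\mathrm{cut}_K(G)/\Delta$, because a large part can be split into single nodes at a cost of at most $\Delta$ per node. Lemma 7, with parameter $\Delta$, gives disjoint sets with

$$\sum_i|P_i|\,\phi(P_i)\ge\frac{\mathrm{cut}_K(G)}{1+\ln L}.$$

Consider one such set $P$, with $n$ nodes and expansion $\phi\ge L^{-2}$. Discard its edges of strength below $\phi/(2\Delta)$. The expansion remains at least $\phi/2$. Use the construction of Theorem 5 with $r=0$, $W=1$, $h=1$, and no resets or hints. We make two changes.

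First, a value shared along an edge $e$ is drawn $d_e=\lceil10\ln L/w_e\rceil$ slices before it is needed, and the parent keeps it until then. In each transition, independently with probability $w_e$, the child copies the values waiting for it and keeps them until use. Otherwise it ignores that parent, so the strength of $e$ is respected. A syndrome whose value has not arrived is blank. To make room, we add $\max_ed_e=O(J\ln L)$ slices at the start of each period.

Second, the period ends with a slice in which each node's response is its tap bit $x_i$.

By Fact 4, the expected number of checks that use $e$ and fall in a given window of $d_e+1$ slices is $O(d_ew_e\ln L)=O(\ln^2L)$. A Chernoff bound and a union bound over polynomially many windows give a layout with $O(\ln^2L)$ bits per subprocess.

Let the schedule now record the copying coins. With probability $1-o(1)$, all the $O(L^2)$ values of a period arrive, and then nothing is lost or exposed. By (i), $x$ has entropy $o(n)$ given the evidence before the last slice.

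Let $q[x]$ be the product of the monitor's forecasts for the responses of $P$ in that slice. Once the independent responses outside $P$ are fixed, we can sample from $q$ one response at a time. The proof of (3) therefore gives $E[-\ln q[x]]\ge\beta n/4$.

Thus $P$ contributes regret $\Omega(n)$ in each period of $O(\ln L/\phi)$ slices. Summing over the sets completes the proof. ∎

## 6 Conclusion and extensions

Under one hardness assumption, we have determined how much the structure of a DBN can contribute to monitoring. The best worst-case guarantee is the cost of cutting the structure into affordable clusters, up to polylogarithmic factors. No richer belief representation improves on it by more. Mixing keeps the error of a factored monitor bounded over time, as shown in [3], but a small constant mixing rate does not let any efficient monitor make the error per subprocess small. Direct evidence does, on precisely the structures that can be cut cheaply.

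Earlier guarantees for factored filters concern particular algorithms under favorable dynamics. Rebeschini and van Handel obtain dimension-free bounds for block particle filters under strong mixing [15] or weak spatial interaction [16]. Related bounds are known for factorial hidden Markov models [17] and for localized ensemble Kalman filters [5]. Even-Dar, Kakade and Mansour [7] showed that informative observations can take the place of mixing, and Golowich, Moitra and Rohatgi [11] made the resulting forgetting exponential.

The closest work on structure is that of El Alaoui and Montanari [6]. For static estimation with a few revealed variables, they show that local algorithms are asymptotically optimal on amenable graphs. Our Theorem 6 combines their boundary-to-volume argument with the telescoping argument of [7], and is the easy half of our result. Their negative result concerns local algorithms on random regular graphs. Theorem 8 concerns all algorithms on all bounded-degree graphs, and we know of no earlier lower bound of that scope for monitoring. Its closest analogues are the treewidth lower bounds of Chandrasekaran, Srebro and Harsha [4] and of Marx [14], which treat static problems and worst-case inputs. Here the evidence is drawn from the model itself.

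Several ingredients are borrowed. Marx also embeds hard instances by multicommodity flow. Applebaum, Ishai and Kushilevitz [2] make a decoding problem spatially local by announcing masked partial sums. Splitting a value into shares to resist probing is the method of [12]. Alternating a repetition code with its dual goes back to Shor [18], and the analysis by sparse fault sets follows [1].

Several questions remain. Our polylogarithmic factors are large, and the constant $\gamma_0$ is very small. Constant-factor bounds would also settle the tradeoff for polynomial budgets, which our results do not resolve. The hard processes have periodic models and polylogarithmically many bits per subprocess, and one would like time-invariant examples with a constant number of states. Theorem 6 bounds an average over time and does not control every individual slice. Finally, our results are worst-case over the parameters. They leave room for better algorithms on particular models, but show that such algorithms must use more than the graph.
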